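# A deterministic scheme for convex programming, linear in the number of constraints and polynomial in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We remove the randomization from the Clarkson–Adler–Shamir reduction of a convex program to small subproblems. Consider n arbitrary convex constraints in d variables, and fix η > 0. Suppose that we can solve subproblems with $O(d^{2+\eta})$ constraints and can test whether a point satisfies a constraint. We show that the whole problem can then be solved exactly and deterministically, with $(d+1)^{O(1)}n$ subroutine calls and operations of a real random access machine with square roots. The exponent depends only on η. The constraints need no algebraic description, solutions need not be unique, and no input length or condition number enters the bound. For fixed d, O(n) subproblems with at most d+1 constraints suffice, and this order is optimal. We also treat monotone variational inequalities and inconsistent systems.

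*Key words:* Convex programming, derandomization, fixed dimension, Helly's theorem, centerpoints, complexity.

## 1. Introduction

This paper concerns convex programs in which the number of constraints n is much larger than the number of variables d. Given a subroutine for instances with few constraints, we ask how cheaply the whole problem can be solved without random choices. Throughout, $D=d+1$.

Adler and Shamir [1] extended Clarkson's method [8] to general convex constraints. Their scheme solves an expected $O(d\log n)$ random subproblems with $O(d^2)$ constraints each, and checks all constraints after each one. Clarkson's techniques also give expected linear time in fixed dimension.

Deterministic linear time in fixed dimension goes back to Megiddo [15] for linear programs. Chazelle and Matoušek [6] derandomized Clarkson's method; see also [5]. Their approach needs constraints of bounded VC-dimension and an oracle listing the subsets that can be violated. General convex constraints have unbounded VC-dimension, even in the plane. For such constraints the closest result known to us is that of Chan [4]. It solves two-dimensional programs with $O(n\log n)$ primitive operations, or $O(n\log n/\log\log n)$ when a feasible point is given. The strict saddlepoint problem, a one-dimensional relative of ours, was recently solved in deterministic linear time by Dallant [10].

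We give a deterministic scheme whose cost is at once linear in n and polynomial in d. It is an algorithmic form of Helly's theorem. Suppose that a subroutine returns an arbitrary common point of any $O(D^{2+\eta})$ of n convex sets, and that membership can be tested. In $D^{O(1)}n$ calls and real arithmetic operations, the scheme finds a convex combination of the returned points that lies in all n sets. With subproblems of a larger polynomial size, membership tests are unnecessary.

There are two main steps. First, we solve the subproblems defined by an expander graph. None of their solutions need satisfy many constraints, but a suitable average of the solutions satisfies almost all of them. Together with the usual reweighting this gives a bound of order $n\log n$. Second, we remove the logarithm. We keep logarithmically many rounds, but a typical constraint takes part in only $D^{O(1)}$ of them. The positions of the iterates certify afterwards that it did not need the other rounds.

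Several ingredients come from earlier work. Expanders replace random samples in Ajtai and Megiddo [2]. Our weights follow Clarkson [8], and intermittent participation resembles the "specialists" of Freund et al. [13]. The averages use Forster's transformation [12], whose connection with centerpoints is due to Cherapanamjeri [7]; see also [16]. Strongly polynomial algorithms for this transformation appear in [9, 11]. We need one that is linear in the number of points, and obtain it by adding a robust regression step to the potential argument of Diakonikolas, Tzamos and Kane [11].

Section 2 states the problem and proves a deterministic sampling theorem. Section 3 presents and analyzes the scheme. Section 4 gives consequences and a lower bound. Section 5 records the limitations of the results.

## 2. The problem and some preliminary results

Let $C_1,\dots,C_n\subset\mathbb R^d$ be convex. We assume:

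(A) For every nonempty $Q\subset\{1,\dots,n\}$ with $|Q|\le s$, a subroutine SOLVE returns a point of $\bigcap_{i\in Q}C_i$.

The returned point may depend on earlier calls. Our task is to find a convex combination of returned points that lies in every $C_i$. Optimization is reduced to this task in Section 4. Where stated, we also use a subroutine CHECK, which decides whether $x\in C_i$.

We count arithmetic operations, square roots, comparisons and operations on indices at unit cost. We write avg for an arithmetic mean and $|\cdot|$ for the Euclidean norm. Matrix norms $\|\cdot\|$ are Frobenius norms. Two known results will be used.

**Expanders.** For every square number M there is an explicit 8-regular multigraph on M vertices whose nontrivial eigenvalues have absolute value at most $5\sqrt2$ (see [14, Section 8]). Taking powers gives, for $0<\lambda\le1/2$, a regular multigraph of degree $\Delta=\lambda^{-O(1)}$. Its neighbor lists $\Gamma(a)$ can be built in $M\lambda^{-O(1)}$ operations. For vectors $z_a$ of norm at most one, with mean $\bar z$, they satisfy

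$$\operatorname{avg}_a\big|\operatorname{avg}_{c\in\Gamma(a)}z_c-\bar z\big|^2\le\lambda^2. \tag{1}$$

**Nets** [3]. Fix a probability distribution on finitely many points of $\mathbb R^d$, and draw at least

$$\max\Big\{\frac4\delta\log_2\frac2\varphi,\ \frac{8D}{\delta}\log_2\frac{13}\delta\Big\} \tag{2}$$

independent samples. With probability at least $1-\varphi$, they meet every closed halfspace of probability greater than δ.

The first proposition supplies the regression step. A least squares fit of pairs $(\xi_a,\zeta_a)$ is a matrix T minimizing $\sum|\zeta_a-T\xi_a|^2$. If the $\xi_a$ are unit vectors and $\operatorname{avg}\xi_a\xi_a^T\succeq c\,\mathrm{Id}$ with $c>0$, the normal equations give

$$\|T-T'\|\le c^{-1}\operatorname{avg}|\zeta_a-T'\xi_a|\qquad\text{for every }T'. \tag{3}$$

**Proposition 2.1.** *Let $1\le j<k$, $\gamma=1/(8k^2)$ and $K=9k/\gamma$. There is a number β depending only on k, with $k^{-O(1)}\le\beta\le\gamma/12$, for which the following holds.*

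*Let $\xi_a\in\mathbb R^j$ and $\zeta_a\in\mathbb R^{k-j}$, $a\in I$, satisfy $|\xi_a|=1$ and $\operatorname{avg}\xi_a\xi_a^T\succeq\gamma\,\mathrm{Id}$. In $|I|k^{O(1)}$ operations we can find $I'\subset I$, with $|I\setminus I'|\le\beta|I|$, and its least squares fit T, with this property. If $r_a=\zeta_a-T\xi_a$ and $\rho=\max_{a\in I'}|r_a|$, then more than $\beta|I|$ indices of I satisfy $|r_a|\ge\rho/K$.*

**Proof.** List each index once or twice, so that the total number M is a square. The mean of $\xi\xi^T$ over this list is at least $(\gamma/2)\mathrm{Id}$. Build the expander with $\lambda=\gamma/12$, and put $\beta=\min\{\gamma/12,1/(8\Delta)\}$.

Call a neighbor list *regular* if its mean of $\xi\xi^T$ is within γ/4 of the overall mean. By (1), at least 8/9 of the lists are regular. Compute the fit of each regular list, and assign the zero matrix to the others. Let $T_0$ be the entrywise median of these matrices.

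Obtain I′ by discarding the $\lfloor\beta|I|\rfloor$ indices with the largest residuals under $T_0$. The mean of $\xi\xi^T$ on I′ is at least $(\gamma/2)\mathrm{Id}$, so T is well defined. Linear-time selection gives the stated cost.

Let X consist of the $\lfloor\beta|I|\rfloor$ indices with largest $|r_a|$, and let ν be the largest remaining value. At most $2|X|\Delta\le M/4$ lists meet X. Thus more than half of the lists are regular and avoid X. By (3), their fits are within $4\nu/\gamma$ of T, and hence $\|T_0-T\|\le4k\nu/\gamma$.

The residuals under $T_0$ are therefore at most $5k\nu/\gamma$ outside X. By the choice of I′, the same bound holds on I′. Consequently $\rho\le9k\nu/\gamma=K\nu$. Finally, $|X|+1>\beta|I|$ indices have $|r_a|\ge\nu$. □

The next proposition computes a coarse Forster transformation in linear time.

**Proposition 2.2.** *Given nonzero $v_1,\dots,v_M\in\mathbb R^D$, in $O(MD^{O(1)})$ operations we can find a subspace E of dimension $k\ge1$, a set S of at least $kM/D$ indices with $v_a\in E$, and a linear isomorphism $A:E\to\mathbb R^k$, such that the vectors $u_a=Av_a/|Av_a|$ satisfy*

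$$\operatorname{avg}_{a\in S}u_au_a^T\succeq\frac1{2k}\mathrm{Id}.$$

**Proof.** Consider M unit vectors $u_a\in\mathbb R^k$, with $k\ge2$. Put $\Sigma=\operatorname{avg}u_au_a^T$ and $\Phi=\|\Sigma\|^2\le1$. We show that in $Mk^{O(1)}$ operations we can do one of the following:

(a) certify that $\Sigma\succeq\mathrm{Id}/(2k)$;

(b) find a subspace of dimension j, with $1\le j<k$, containing at least $jM/k$ of the vectors;

(c) find an invertible linear map which, followed by normalization, decreases Φ by at least $k^{-O(1)}$.

This suffices. Outcome (c) occurs at most $k^{O(1)}$ times in succession. After (b) we continue inside the subspace with the vectors found there, and the retained fractions telescope. In dimension one, (a) always holds.

Take γ, β and K from Proposition 2.1. Let $\mu=k^{-C}$ for a sufficiently large absolute constant C, and let $\vartheta=\gamma\mu^2/24$. After $O(k^2\log(1/\vartheta))$ Jacobi rotations, the off-diagonal part of Σ has norm at most ϑ. Order the diagonal decreasingly.

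If its last entry is at least $3/(4k)$, then (a) holds. Otherwise, since the trace is one, two consecutive entries differ by at least 2γ. Let their positions be j and j+1, and write $u_a=(x_a,y_a)\in\mathbb R^j\times\mathbb R^{k-j}$. Distinguish two cases.

(i) *Suppose that $\operatorname{avg}|x_a|^2|y_a|^2\ge\mu^2$.* Multiply the last $k-j$ coordinates by $1+\vartheta$ and normalize. The new matrix Σ′ satisfies $\|\Sigma'-\Sigma\|\le4\vartheta$. The first j diagonal entries do not increase, and the others do not decrease. The total amount transferred is at least

$$\big(1-(1+\vartheta)^{-2}\big)\operatorname{avg}|x_a|^2|y_a|^2\ge\vartheta\mu^2/2.$$

Hence

$$\Phi'-\Phi=2\langle\Sigma,\Sigma'-\Sigma\rangle+\|\Sigma'-\Sigma\|^2\le-2\gamma\mu^2\vartheta+24\vartheta^2=-24\vartheta^2,$$

which gives (c).

(ii) *Suppose that $\operatorname{avg}|x_a|^2|y_a|^2<\mu^2$.* Let $I=\{a:|y_a|\le|x_a|\}$. Put $\hat u_a=(x_a/|x_a|,0)$ on I and $\hat u_a=(0,y_a/|y_a|)$ elsewhere. Since $|u_a-\hat u_a|\le2|x_a||y_a|$, the matrix $\hat\Sigma=\operatorname{avg}\hat u_a\hat u_a^T$ is within 4μ of Σ. It is block diagonal, and its blocks satisfy

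$$\lambda_{\min}(\Sigma_1)\ge\lambda_{\max}(\Sigma_2)+\gamma. \tag{4}$$

As its trace is one, it follows that

$$|I|/M=\operatorname{tr}\Sigma_1\ge j/k+\gamma j(k-j)/k\ge j/k+\gamma/2. \tag{5}$$

Apply Proposition 2.1 to $\xi_a=x_a/|x_a|$ and $\zeta_a=y_a/|x_a|$, for $a\in I$. We have $\operatorname{avg}_I|\zeta_a|\le2\mu/\gamma$. By (3), both $\|T\|$ and $\operatorname{avg}_I|r_a|$ are $O(\mu/\gamma^2)$. The latter mean is at least $\beta\rho/K$, so $\rho\le\beta$ when C is large.

If $\rho=0$, the vectors indexed by I′ lie in the graph of T, and (5) gives (b).

Otherwise put $\alpha=\beta/\rho\ge1$ and apply the map

$$(x,y)\mapsto\big(x,\alpha(y-Tx)\big).$$

For $a\notin I$, the image is parallel to $(x_a/\alpha,\,y_a-Tx_a)$. After normalization it is within $O(|x_a|+\|T\|)$ of $\hat u_a$. Replacing these images by $\hat u_a$ thus changes the new second moment matrix by $O(\mu/\gamma^2)$. Call the resulting matrix Σ″.

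For $a\in I$, the normalized image is $(c_a\xi_a,z_a)$, where $c_a=(1+\alpha^2|r_a|^2)^{-1/2}$ and $z_a=c_a\alpha r_a$. Let $\tau=M^{-1}\sum_I|z_a|^2$. Proposition 2.1 gives

$$\frac{\gamma\beta^3}{2K^2}\le\tau\le\beta^2+\beta\le2\beta.$$

The diagonal blocks of Σ″ are $\Sigma_1-U_1$ and $\Sigma_2+U_2$, where $U_1$ and $U_2$ are positive semidefinite of trace τ. Its off-diagonal block is $Z=M^{-1}\sum_Ic_a\xi_az_a^T$.

On I′ write $c_a\xi_az_a^T=(1-|z_a|^2)\alpha\xi_ar_a^T$. The normal equations give $\sum_{I'}\xi_ar_a^T=0$, so I′ contributes at most βτ to $\|Z\|$. By Cauchy–Schwarz, the other indices contribute at most $\sqrt{\beta\tau}$. Thus $\|Z\|^2\le4\beta\tau$, and by (4),

$$\|\Sigma''\|^2-\|\hat\Sigma\|^2\le-2\gamma\tau+2\tau^2+8\beta\tau\le-\gamma\tau.$$

Therefore Φ decreases by at least $\gamma^2\beta^3/(2K^2)-O(\mu/\gamma^2)$. The first term does not depend on C, so a large C gives (c). □

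We can now define the averages. Given $q_1,\dots,q_M\in\mathbb R^d$, apply Proposition 2.2 to $v_a=(q_a,1)$. Put $\omega_a=1/|Av_a|$ on S, and put $\omega_a=0$ and $u_a=0$ off S. The *center* of the points is

$$p=\sum_a\omega_aq_a\Big/\sum_a\omega_a.$$

Let $\kappa=1/(2D)$, and let $\bar u$ and Σ be the means of $u_a$ and $u_au_a^T$ over all M indices. Since $|u_a|\le1$,

$$\Sigma\succeq\kappa\,\mathrm{Id},\qquad\operatorname{avg}|b\cdot u_a|\ge\kappa|b|\quad\text{for all }b\in\mathbb R^k. \tag{6}$$

Every affine function g on $\mathbb R^d$ is represented by a vector $b\in\mathbb R^k$ with $b\cdot u_a=\omega_ag(q_a)$ for all a. In particular, $b\cdot\bar u$ has the sign of $g(p)$. The following consequence is the observation behind [7, 16].

**Proposition 2.3.** *Every closed halfspace containing the center contains at least $M/(4D)$ of the points, counted with multiplicity.*

**Proof.** Let the halfspace be $g\le0$, and let b represent g. If $b=0$, the halfspace contains all points indexed by S. Otherwise $b\cdot\bar u\le0$, so by (6) the negative parts of the numbers $b\cdot u_a$ have mean at least $\kappa|b|/2$. Each is at most $|b|$. □

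The main theorem of this section takes the place of the random sampling theorem of [1].

**Theorem 2.4.** *Let $0<\varepsilon<1$, and let a list of m constraints be given, with repetitions allowed and with positive weights of total W. We can compute a convex combination p of SOLVE answers, and mark entries of total weight at most εW, so that p satisfies every unmarked entry. This takes $m(D/\varepsilon)^{O(1)}$ operations and one batch of O(m) calls to SOLVE, each with $(D/\varepsilon)^{O(1)}$ constraints.*

**Proof.** Replace an entry of weight w by $\lceil mw/W\rceil$ copies. Add further copies until their number is a square $M\le4m$. Identify the copies with the vertices of an expander with $\lambda^2=\varepsilon\kappa^2/16$.

Let $q_a$ be the answer of SOLVE for the constraints in Γ(a), and let p be the center of these answers. Since the graph is undirected, the constraint at a is satisfied by $q_c$ for every $c\in\Gamma(a)$.

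Let $\bar u_a$ and $\Sigma_a$ be the means of $u_c$ and $u_cu_c^T$ over Γ(a). Call a *good* if

$$|\bar u_a-\bar u|^2+\|\Sigma_a-\Sigma\|^2<\kappa^2/2.$$

By (1), at most $4\lambda^2M/\kappa^2\le\varepsilon m$ vertices are not good. Mark the entries having no good copy. Their total weight is at most εW.

It remains to show that $p\in\operatorname{conv}\{q_c:c\in\Gamma(a)\}$ when a is good. Otherwise some affine function is nonnegative on these points and negative at p. Its representing vector b is nonzero, so we may take $|b|=1$. Then $0\le b\cdot u_c\le1$ on Γ(a), whence $b\cdot\bar u_a\ge b^T\Sigma_ab$. Therefore

$$b\cdot\bar u\ge\kappa-\|\Sigma_a-\Sigma\|-|\bar u_a-\bar u|>0,$$

a contradiction. □

## 3. The deterministic scheme

The scheme produces points $p_1,\dots,p_N$, one per round, and returns their center. For each constraint, the rounds are divided into consecutive *windows*. In each window the constraint undergoes a *test*: it takes part in a few of the rounds, and we then determine whether the points of those rounds form a net for the whole window. A failed test is followed by several tests of half the length and twice the weight. Different constraints use different choices of rounds, so that counting replaces probability.

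Put $B=40D$, $\delta=1/B$ and $\varphi=1/(8B)$. Let $\sigma_0=O(D^2\log D)$ be the quantity (2), rounded up. Let Λ be the least power of two with $\Lambda\ge2\log_2(12nB)$, and put $N=B\Lambda$.

Fix a sufficiently large absolute constant $c_0$. If $n\ge N^{c_0\sigma_0}$, call n *large*, and set $\ell_0=\Lambda$ and $\sigma=\sigma_0$. Otherwise set $\ell_0=\sigma=1$. In the latter case $\log n=O(\sigma_0(\log D+\log\log(4n)))$, and hence

$$N=D^{O(1)}\qquad\text{if }n\text{ is not large}. \tag{7}$$

In both cases put $\varepsilon=1/(8B\sigma)$.

A test of *level* $h\ge0$ has weight $2^h$ and a window of $\ell_h=\max\{1,\ell_0/2^h\}$ rounds. A *pattern* is an ordered σ-tuple of rounds of the window, with repetitions allowed. Once the window is over, call a pattern *bad* if some closed halfspace contains $p_t$ for more than $\delta\ell_h$ rounds t of the window, but for no round of the pattern.

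Whatever the points are, (2) shows that at most a fraction φ of the patterns are bad. If $\ell_h=1$, none is bad.

**Algorithm DETOPT.**

*Input:* Convex sets $C_1,\dots,C_n$, accessed through SOLVE.

*Output:* A convex combination of SOLVE answers lying in all the sets.

*Step 1.* Give every constraint an empty stack of pending tests. Perform Steps 2–5 for $t=1,\dots,N$.

*Step 2.* For each constraint that has no running test and has not been retired, consider the top test of its stack, or a new level-0 test if the stack is empty. If this test would end by round N, start it now, removing it from the stack if it was there. Otherwise retire the constraint.

*Step 3.* For each level, assign patterns to the tests starting now by cycling through all patterns of their common window.

*Step 4.* Form a list with one entry for each occurrence of t in the pattern of a running test. The entry has the constraint and the weight of that test. Apply Theorem 2.4 to obtain $p_t$ and the marks. If the list is empty, let $p_t$ be the answer of SOLVE for $\{1\}$.

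*Step 5.* A test ending now *passes* if its pattern is not bad and none of its entries was marked. Otherwise it *fails*. For each failed test of level h, push B tests of level h+1 on the stack of its constraint.

*Step 6.* Output the center of $p_1,\dots,p_N$.

We first bound the number of tests.

**Proposition 3.1.** *Let W be the total weight of all tests that are run. Then $W\le6nB$ if n is large, and $W\le2nN$ otherwise. Every test, run or pending, has level at most Λ.*

**Proof.** Let $W_F$ be the weight of the failed tests. There are at most $nN/\ell_0$ tests of level 0. A failed test creates tests of 2B times its own weight in total. Thus

$$W\le nN/\ell_0+2BW_F. \tag{8}$$

The entries of all rounds have total weight σW. So the tests with a marked entry have weight at most $\varepsilon\sigma W=W/(8B)$.

Suppose that r tests of level h start in the same round. By the cyclic assignment, at most $\varphi r+\ell_h^\sigma$ of them have bad patterns. This count holds for any positions of the points, so their dependence on the assignment is irrelevant. The tests with bad patterns therefore have weight at most $\varphi W+R$, where

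$$R=N\sum_{h:\ \ell_h>1}2^h\ell_h^\sigma.$$

If n is large, then $R\le2N\ell_0^\sigma\le n$. Otherwise $R=0$.

We obtain $W_F\le W/(4B)+R$. Now (8) gives $W\le2nN/\ell_0+4BR$, which proves the bounds on W.

Finally, every level is at most $1+\log_2W\le\log_2(12nB)+\log_2\Lambda\le\Lambda$. □

**Theorem 3.2.** *Assume (A) with a suitable $s=D^{O(1)}$. Then DETOPT returns a convex combination of SOLVE answers that lies in $\bigcap_iC_i$. It uses $D^{O(1)}n$ operations and calls to SOLVE, and no calls to CHECK. The calls are made in $O(D\log(nD))$ batches.*

**Proof.** Fix a constraint i, and let F be the total length of its failed tests. The levels on its stack are nondecreasing from bottom to top, and tests of level h+1 are pushed only when none of that level is present. So the stack holds at most B tests of each level. By Proposition 3.1, the tests pending at the end have total length at most

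$$B\sum_{h=1}^{\Lambda}\ell_h\le B(\ell_0+\Lambda)\le2B\Lambda.$$

The failures of i create tests of total length at least $BF/2$. Those that are run have total length at most $N=B\Lambda$. Hence $F\le6\Lambda$. Moreover, i is retired for fewer than Λ rounds.

Let $P_i$ consist of the points $p_t$ whose rounds occur in patterns of passed tests of i. The corresponding entries were unmarked, so $P_i\subset C_i$.

Suppose that the output is not in $\operatorname{conv}P_i$. Then some closed halfspace contains the output and misses $P_i$. In the window of each passed test, it contains at most a fraction δ of the points. Altogether it contains at most

$$\delta N+6\Lambda+\Lambda=8\Lambda=N/(5D)$$

of the points $p_t$. This contradicts Proposition 2.3. The output therefore lies in $C_i$, and by construction it is a convex combination of answers.

We turn to the cost. By Proposition 3.1 and (7), the lists have at most $\sigma W=D^{O(1)}n$ entries in total. Since $1/\varepsilon=D^{O(1)}$, Theorem 2.4 gives the stated bounds for Step 4. Entries and ending tests are stored in lists indexed by round, so a constraint is not visited between its events. Step 6 costs $ND^{O(1)}$.

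It remains to recognize bad patterns, which is needed only for large n. The points of a window have $N^{O(D)}$ subsets cut off by halfspaces. We enumerate them by inserting the points one at a time and testing both extensions of each subset. Each test is a linear feasibility problem with D variables and at most N constraints, and enumeration of bases solves it in $N^{O(D)}$ operations.

There are at most $N^2$ windows, each with at most $N^\sigma$ patterns. Tables of all bad patterns thus cost $N^{O(\sigma_0)}$ in total, which is at most n by the choice of $c_0$. Each test then needs one lookup. □

We next bring the subproblems close to the size used in [1]. By Theorem 3.2, it is enough to do this for instances with $D^{O(1)}$ constraints. There we can afford a larger family of samples.

**Proposition 3.3.** *Fix $0<\eta\le1$ and $c\ge1$. Let D be sufficiently large in terms of η and c, let $m\le D^c$, and let $\varepsilon=1/(320D)$. Then a point and marks as in Theorem 2.4 can be found with $D^{O(1)}$ operations and calls to SOLVE and CHECK, using subproblems of size $O(D^{2+\eta})$. The constants depend on η and c.*

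**Proof.** Put $\varepsilon'=\varepsilon/4$, $\ell=\lceil D^{1+\eta}/\varepsilon'\rceil$ and $J=\lceil12/\eta\rceil$. If $m\le\ell$, call SOLVE on the whole list. Otherwise make copies as in Theorem 2.4, padding their number to a prime $M\le4m$. Identify the copies with $\mathbb Z_M$.

A *block* is the list of values at $1,\dots,\ell$ of a polynomial over $\mathbb Z_M$ of degree less than 2t. The constant t is chosen below. Call SOLVE on every sequence Q of J blocks. There are $M^{2tJ}=D^{O(1)}$ calls, each of size at most $J\ell=O(D^{2+\eta})$. Let p be the center of the answers, and use CHECK to mark the entries that it violates.

It suffices to show that the set V of violated copies has size at most ε′M. Suppose otherwise. For the analysis, choose Q uniformly. Its blocks are then independent, and the entries of each block are uniform and 2t-wise independent.

For $i\in V$, separate p from the finitely many answers whose subproblems contain i. This gives a nonzero vector $b_i$ with

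$$b_i\cdot u_Q\ge0\quad\text{if }i\in Q,\qquad b_i\cdot\bar u<0.$$

Apply Proposition 2.2 to these vectors, which lie in a space of dimension at most D. We obtain a dimension j, a set $V'\subset V$ with $\pi=|V'|/M\ge j\varepsilon'/D$, and unit vectors $e_i=A'b_i/|A'b_i|\in\mathbb R^j$. They satisfy

$$G=\operatorname{avg}_{V'}e_ie_i^T\succeq\mathrm{Id}/(2j).$$

Define $y_Q\in\mathbb R^j$ by $z\cdot y_Q=(A'^{-1}z)\cdot u_Q$ for all z. Scale A′ so that the linear map $u\mapsto y$ has operator norm one. With $\bar e=\operatorname{avg}_{V'}e_i$, the above inequalities and (6) give

$$|y_Q|\le1,\qquad\mathbb E|y_Q|\ge\kappa,\qquad e_i\cdot y_Q\ge0\ \ (i\in Q\cap V'),\qquad\mathbb E\,\bar e\cdot y_Q<0. \tag{9}$$

We shall contradict the last inequality. Put $|r|_*=\max_{i\in V'}|e_i^TG^{-1}r|$. Since $r=\operatorname{avg}_{V'}(e_i^TG^{-1}r)e_i$, we have $|r|\le|r|_*\le2j|r|$.

Let $\theta=D^{-\eta/4}$, and let $r_0$ be any of the 2j signed coordinate vectors divided by 2j. Number the blocks $0,\dots,J-1$. As long as $|r_h|_*\le\theta^h$, define

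$$c_i=\theta^h+e_i^TG^{-1}r_h\in[0,2\theta^h],\qquad X_h=\frac1{\pi\ell}\sum c_ie_i,\qquad r_{h+1}=\theta^h\bar e+r_h-X_h.$$

The sum runs over the entries of block h that belong to V′, with multiplicity.

Condition on the earlier blocks. Then $\mathbb EX_h=\theta^h\bar e+r_h$. For fixed $i\in V'$, the number $e_i^TG^{-1}r_{h+1}$ is therefore a sum of ℓ centered, 2t-wise independent terms. Since $j/(\pi\ell)\le D^{-\eta}$, each term is at most $8\theta^hD^{-\eta}$ in absolute value. Their total variance is at most

$$\frac{4\theta^{2h}}{\pi\ell}\,e_i^TG^{-1}e_i\le8\theta^{2h}D^{-\eta}.$$

A sum of such terms, bounded by a and of total variance v, has 2t-th moment $O_t((v+a^2)^t)$, as one sees by expanding the power. By Markov's inequality, our sum exceeds $\theta^{h+1}$ in absolute value with probability $O_t(D^{-\eta t/2})$.

Take a union bound over i, h and $r_0$. If t is large enough in terms of η and c, and D is sufficiently large, then with probability at least $1-D^{-4}$ all the bounds $|r_h|_*\le\theta^h$ hold, up to $h=J$.

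For such a Q, put $\Theta=\sum_{h<J}\theta^h\in[1,J]$. The vector

$$\sum_{h<J}X_h=\Theta\bar e+r_0-r_J$$

has nonnegative inner product with $y_Q$, by (9). Choosing the best $r_0$ and using $|r_J|\le D^{-3}$, we obtain

$$\Theta\,\bar e\cdot y_Q\ge\Big(\frac1{2j^{3/2}}-D^{-3}\Big)|y_Q|\ge\frac{|y_Q|}{4D^2}.$$

For every other Q we have $\bar e\cdot y_Q\ge-1$. Thus

$$\mathbb E\,\bar e\cdot y_Q\ge\frac{\kappa}{4JD^2}-2D^{-4},$$

which is positive for large D. This contradicts (9). □

We can now state the main result.

**Theorem 3.4.** *Fix η > 0. Assume (A) with a suitable $s=O(D^{2+\eta})$, and suppose that CHECK is available. Then a convex combination of SOLVE answers lying in $\bigcap_iC_i$ can be found deterministically with $D^{O(1)}n$ operations and subroutine calls. The constants depend only on η.*

**Proof.** We may assume that η ≤ 1. For bounded D, Theorem 3.2 already gives the result.

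Otherwise run DETOPT. Each of its subproblems has at most $D^c$ constraints, for an absolute constant c. Answer each subproblem by an inner run of DETOPT with $\ell_0=\sigma=1$, using Proposition 3.3 in Step 4.

The inner run has $\varepsilon=1/(320D)$, lists of length at most $D^c$, and $O(D\log D)$ rounds. Proposition 3.1 and the correctness proof of Theorem 3.2 apply to it unchanged. It therefore costs $D^{O(1)}$ and returns a valid answer, which is a convex combination of answers of SOLVE. □

**Corollary 3.5.** *For fixed d, assumption (A) with $s=d+1$ suffices to find such a point with O(n) operations and calls to SOLVE, without CHECK.*

**Proof.** The subproblems in Theorem 3.2 have bounded size. To answer one with more than d+1 constraints, choose d+2 of them. Recursively answer the d+2 subproblems obtained by omitting one chosen constraint.

An affine dependence splits the d+2 answers into two groups whose convex hulls meet. Each constraint is violated by at most one answer, so it is satisfied by all of one group. The common point of the two hulls thus satisfies every constraint. This is Radon's proof of Helly's theorem, and here it has bounded cost. □

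## 4. Complexity results for specific problem classes

Let $X\subset\mathbb R^d$ be convex, and let $f,g_1,\dots,g_n$ be convex, or merely quasiconvex, on X. Consider

$$(\mathrm P)\qquad\text{minimize }f(x)\quad\text{subject to}\quad x\in X,\quad g_i(x)\le0,\quad i=1,\dots,n.$$

The subproblem P(Q) retains X and the constraints indexed by Q. Constraints needed to keep subproblems bounded may be included in X.

**Theorem 4.1.** *Fix η > 0 and take $s=O(D^{2+\eta})$ as in Theorem 3.4. Suppose that for $|Q|\le s$ a subroutine returns an optimal solution of P(Q), or reports infeasibility, in time $C_{\rm SOLVE}$. Suppose that a constraint can be checked in time $C_{\rm CHECK}$. Then (P) can be solved, or shown infeasible, deterministically in time*

$$D^{O(1)}\,n\,(1+C_{\rm SOLVE}+C_{\rm CHECK}).$$

*For fixed d, O(n) operations and O(n) subproblems with at most d+1 constraints suffice.*

**Proof.** Apply Theorem 3.4, or Corollary 3.5, to $C_i=\{x\in X:g_i(x)\le0\}$. If a subproblem is infeasible, so is (P). Otherwise the output p is feasible. Every answer q satisfies $f(q)\le f(y)$ for every feasible y. Since p is a convex combination of answers, $f(p)\le f(y)$ as well. □

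Errors in the subroutine do not accumulate. Suppose that each answer lies in X, satisfies its constraints within $\epsilon_1$, and has value at most the optimum of (P) plus $\epsilon_2$. Applying the scheme to the sets $\{x\in X:g_i(x)\le\epsilon_1\}$ gives a point with the same guarantees for all n constraints.

**Corollary 4.2.** *The bounds of Theorem 4.1 hold for the variational inequality of a continuous monotone map $F:X\to\mathbb R^d$ over $C=\bigcap_iC_i$, provided that the subroutine returns a solution of the variational inequality over $\bigcap_{i\in Q}C_i$.*

**Proof.** For every answer q and every $y\in C$,

$$F(y)\cdot(y-q)\ge F(q)\cdot(y-q)\ge0.$$

The left side is affine in q, so the output $p\in C$ satisfies $F(y)\cdot(y-p)\ge0$ for all $y\in C$. As in Minty's lemma, substitute $y=p+\alpha(z-p)$ with $z\in C$, divide by α, and let α decrease to zero. This gives $F(p)\cdot(z-p)\ge0$. □

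**Corollary 4.3.** *Suppose that a subroutine, given $D^{O(1)}$ of n convex sets, returns a common point or reports that none exists. Let k be the least number of these sets missed by a point of $\mathbb R^d$. A point missing at most $(d+1)k$ of them can be found deterministically with $D^{O(1)}n$ operations and calls.*

**Proof.** Run the algorithm of Theorem 3.2. When a call is infeasible, find a minimal infeasible subfamily by trying deletions one at a time. By Helly's theorem it has at most d+1 members. Replace them permanently by $\mathbb R^d$ and repeat the call. This happens at most n times.

All accepted answers remain valid for the final family, so the output lies in every set that was not replaced. The replaced subfamilies are disjoint, and every point misses a member of each. Hence there are at most k of them. □

The next corollary improves the bound $O(n\log m\,\min\{\log n,\log\log m\})$ of [4].

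**Corollary 4.4.** *Given n convex polygons, each stored as an ordered array of at most m vertices, we can decide deterministically in $O(n\log m)$ time whether they have a common point.*

**Proof.** For three polygons, the algorithm of [4] finds a common point, or reports that there is none, in $O(\log m)$ time. Use it in Corollary 3.5, stopping if a triple has no common point. □

The randomized scheme calls SOLVE only $O(d\log n)$ times on average. A deterministic scheme cannot do so.

**Theorem 4.5.** *A deterministic algorithm that solves (P) exactly, and accesses the constraints only through CHECK and subproblems of size at most s, needs at least n/s calls to SOLVE in the worst case. This holds already for d = 1.*

**Proof.** Minimize x subject to $x\ge a_i$, $i=1,\dots,n$. An adversary keeps an open interval that contains all undetermined $a_i$ and lies above all determined ones.

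To answer CHECK at x, it shrinks the interval so as to exclude x. To answer SOLVE, it fixes the undetermined $a_i$ of that subproblem at a point of the interval, and keeps the part of the interval above that point. After fewer than n/s calls some $a_i$ is undetermined, and so is the optimum. □

## 5. Concluding remarks

1. The exponents of D are large, and we have not tried to reduce them. The bounds count real arithmetic operations, and we make no claim about the bit length of the computed centers. The problems passed to SOLVE always consist of original constraints, so their input length does not grow.

2. We have not reduced the subproblems below quadratic size at polynomial cost. In particular, we do not know whether a number of subproblems with d+1 constraints that is polynomial in both n and d always suffices for exact solution. The constant in Corollary 3.5 is not polynomial in d.

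3. The scheme uses the coordinates of the returned points, whereas the scheme of [1] uses only their sets of violated constraints. Our results therefore do not give deterministic linear time for abstract LP-type problems.
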